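# Failure Probability of the Exact Restarted Jacobi-Davidson Method for Symmetric Eigenvalue Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The restarted Jacobi-Davidson method for the largest eigenvalue of a real symmetric matrix is stopped when the residual norm is at most a tolerance $\varepsilon$. We ask how often it then returns a wrong eigenvalue. We assume exact arithmetic, exact solution of the correction equation, restarts from a fixed dimension $m$ to a fixed dimension $k$, and at least $m+2$ distinct eigenvalues. The initial space is the $k$-dimensional Krylov subspace of a Gaussian vector. For the restarted Lanczos method the failure probability is $O(\varepsilon)$. For the Jacobi-Davidson method we prove that, as $\varepsilon\to0$, it lies between two negative powers of $\log(1/\varepsilon)$. For $k=1$ it equals $(\log(1/\varepsilon))^{-\gamma+o(1)}$, where $\gamma$ is given by a discrete Chebyshev problem. We also let the dimension $N$ grow, with fixed distinct eigenvalues and worst-case multiplicities. At the tolerance $\exp(-N^\beta)$, the failure probability tends to one for small $\beta>0$ and to zero for large $\beta$. For $k=1$ we determine the critical $\beta$.

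## 1 Introduction

Consider the computation of the largest eigenvalue of a large symmetric matrix $A$. The restarted Lanczos method [13] and the Jacobi-Davidson method [11] are standard choices. Both apply the Rayleigh-Ritz procedure to a subspace that is alternately expanded and truncated, and both stop when the residual norm is at most a tolerance $\varepsilon$. This test certifies that the Ritz value is close to some eigenvalue, but not that this eigenvalue is the largest. The usual precautions are a random starting vector and a small tolerance.

In this paper, we ask how much protection these precautions give. Let $P(\varepsilon)$ be the probability that the restarted Jacobi-Davidson method stops at a wrong eigenvalue. How does $P(\varepsilon)$ depend on $\varepsilon$?

The closest earlier work is due to Aishima [1], who built on Crouzeix, Philippe and Sadkane [3]. He proved that restarted Lanczos converges to the largest eigenvalues unless the starting vector is orthogonal to one of their eigenvectors. For restarted Jacobi-Davidson he proved convergence to some eigenvalue, and reported as an empirical fact that this is usually the largest one. The extensions in [2] also leave the limit unidentified. Misconvergence of Jacobi-Davidson is a recognized practical concern [12], but we know of no estimate of its probability. For the Lanczos method, misconvergence was studied by Parlett, Simon and Stringer [9], and probabilistic bounds are given in [4, 8].

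We treat exact arithmetic and exactly solved correction equations. The search space is restarted from dimension $m$ to dimension $k$, it is initially the Krylov subspace of a Gaussian vector, and $A$ has at least $m+2$ distinct eigenvalues. Our first result, Theorem 2, is
$$
(\log(1/\varepsilon))^{-\gamma_k-o(1)}\le P(\varepsilon)\le(\log(1/\varepsilon))^{-\gamma_1+o(1)}\qquad(\varepsilon\to0),
$$
with explicit exponents $0<\gamma_1\le\gamma_k<\infty$. The bounds match when $k=1$, for every $m$. For example, if $k=1$, $m=2$, and $A$ has many simple, equally spaced eigenvalues, the exponent is close to one. The failure probability is then roughly inversely proportional to the number of digits requested. For Lanczos it decreases exponentially in that number.

Our second result, Theorem 3, shows that failure can be the typical outcome in high dimension. For any prescribed distinct eigenvalues, there are $N\times N$ matrices with a simple largest eigenvalue for which $P(\exp(-N^\beta))\to1$, provided that $\beta$ is below an explicit positive number. For $k=1$ this number is optimal. On the same matrices, restarted Lanczos succeeds with probability tending to one already at $\varepsilon=1/N$.

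Both results come from a comparison of two rates. Near a wrong eigenvalue, the exponent of the residual norm is tripled at each step. The share of the wanted eigenvector in the residual grows only geometrically. We determine how slow this growth can be.

Section 2 describes the method and defines the exponents. Section 3 recalls the known convergence theorem and gives the Lanczos bound. Section 4 analyzes one Jacobi-Davidson step. Sections 5 and 6 give a necessary and a sufficient condition for failure, and Section 7 derives the two theorems.

**Notation and assumptions.** The real symmetric $N\times N$ matrix $A$ has distinct eigenvalues $\lambda_1>\dots>\lambda_n$ with multiplicities $\nu_1,\dots,\nu_n$. Put $g=\min_i(\lambda_i-\lambda_{i+1})$ and $D=\lambda_1-\lambda_n$. The integers $k,d\ge1$ are fixed, $m=k+d$, and $n\ge m+2$. We write $A-\theta$ for $A-\theta I$, $\hat y=y/\|y\|$, and $L=\log(1/\varepsilon)$.

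The starting vector $v$ is standard Gaussian. Let $x_i$ be its normalized projection onto the $i$th eigenspace. All vectors below lie in $X=\operatorname{span}\{x_1,\dots,x_n\}$, on which $A$ has simple eigenvalues. We write $y[i]=x_i^{\mathrm T}y$, so that $v[i]>0$ almost surely. Unless stated otherwise, constants $c,C>0$, $O(\cdot)$ terms and smallness thresholds depend only on $\lambda_1,\dots,\lambda_n,k,d$ and on parameters fixed in the statement. They do not depend on the multiplicities.

## 2 Restarted Jacobi-Davidson method

Let $\mathcal K^j(A,w)=\operatorname{span}\{w,Aw,\dots,A^{j-1}w\}$. We study [1, Algorithm 4] with a stopping test and a random initial space. For $k=1$ it starts from the single vector $v$.

**Algorithm 1** Restarted Jacobi-Davidson with tolerance $\varepsilon$

1. $V:=\mathcal K^k(A,v)$.
2. Compute the largest Ritz value $\theta$ on $V$ and its unit Ritz vector $u$.
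3. If $\|(A-\theta)u\|\le\varepsilon$, return $\theta$.
4. If $\dim V=m$, replace $V$ by the span of the Ritz vectors of the $k$ largest Ritz values.
5. Solve $(I-uu^{\mathrm T})(A-\theta)(I-uu^{\mathrm T})t=-(A-\theta)u$ with $t\perp u$.
6. Set $V:=V+\operatorname{span}\{t\}$ and go to line 2.

A *step* is one expansion, and a *cycle* consists of the $d$ steps from dimension $k$ to dimension $m$. The value $\theta$ never decreases. A run *fails* if it returns $\theta<(\lambda_1+\lambda_2)/2$, and $P(\varepsilon)$ is the probability of failure. It is nondecreasing in $\varepsilon$. If $\varepsilon<g/2$, a failing run ends with $|\theta-\lambda_s|\le\varepsilon$ for a unique $s\ge2$, and we say that it *fails at* $\lambda_s$.

**Remark 1.** A run *breaks down* if, in line 5, $\theta$ is an eigenvalue or the equation has no solution. Such a run returns nothing and is not counted as a failure. If $\theta$ is not an eigenvalue, the equation is solvable exactly when $u^{\mathrm T}(A-\theta)^{-1}u\ne0$ [16, Corollary 2.1]. Then $t+u$ is a nonzero multiple of $(A-\theta)^{-1}u$, so the step adds this vector to $V$ [11]. ■

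We use the following standard facts. Let $V=\mathcal K^j(A,w)$ be noninvariant. Its Ritz values $\theta_1>\dots>\theta_j$ are simple. With $\omega(\lambda)=\prod_l(\lambda-\theta_l)$, the vector $r=\omega(A)w$ is nonzero and orthogonal to $V$. Normalizing $\prod_{l'\ne l}(A-\theta_{l'})w$ gives the Ritz vector $u_l$, and
$$
(A-\theta_l)u_l=\rho_l\hat r,\qquad\rho_l>0.\tag{1}
$$
We omit the subscript when $l=1$. By the separation theorem for zeros of orthogonal polynomials [14, §3.41],
$$
\text{each interval }(\theta_{l+1},\theta_l)\text{ contains an eigenvalue of }A.\tag{2}
$$
If $\theta_l\ne\lambda_{i'}$ for all $i'\ne i$, then (1) and $u_l^{\mathrm T}(A-\theta_l)u_l=0$ give
$$
(\lambda_i-\theta_l)\frac{u_l[i]^2}{\rho_l^2}=\sum_{i'\ne i}\frac{\hat r[i']^2}{\theta_l-\lambda_{i'}}.\tag{3}
$$
A restart turns $\mathcal K^m(A,w)$ into $\mathcal K^k(A,\prod_{l>k}(A-\theta_l)w)$ [13]. It preserves $r$, $\theta$, $u$ and $\rho$.

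We now define the exponents. For a given $s$, put
$$
\tau_i=1/(\lambda_s-\lambda_i)\qquad(i\ne s).
$$
For $p<s$ and $h\in\{1,k\}$, let
$$
\kappa_h(p,s)=\sup\{|q(\tau_p)|:\ \deg q\le d,\ |q(\tau_i)|\le1\text{ for }s+h\le i\le n\},\tag{4}
$$
where $q$ ranges over real polynomials. Since $\tau_p<0<\tau_i$ in (4), we have $\kappa_h(p,s)>1$. It is finite exactly when $s\le n-h-d$. Set
$$
\alpha_h(p,s)=\frac{\log\kappa_h(p,s)}{d\log3},\qquad
\gamma_h=\min_{2\le s\le n}\sum_{p<s}\nu_p\,\alpha_h(p,s),\qquad
\frac1{2\beta_h}=\min_{2\le s\le n}\max_{p<s}\alpha_h(p,s).\tag{5}
$$
Then $0<\gamma_1\le\gamma_k<\infty$ and $0<\beta_k\le\beta_1<\infty$.

## 3 Known convergence result and the restarted Lanczos method

For Algorithm 1, Aishima's result reads as follows.

**Theorem 1 ([1, Theorem 6]).** *If the stopping test is omitted and no breakdown occurs, then $\theta$ converges to an eigenvalue of $A$.* ■

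A statement about the limit gives no rate for $P(\varepsilon)$, because the residual can be extremely small near an eigenvalue that the iteration later leaves. For the Lanczos method this effect is easy to bound by a classical polynomial argument; compare [4, 9]. We include the bound for comparison.

One coordinate of a uniform unit vector in $\mathbb R^N$, $N\ge3$, has density at most $\sqrt{N/(2\pi)}$. Hence
$$
\Pr(\hat v[p]\le\eta)\le\sqrt N\,\eta.\tag{6}
$$

**Proposition 1.** *Replace line 5 by $t:=(A-\theta)u$, which gives the restarted Lanczos method. For $\varepsilon\le g/4$, its failure probability is at most $2\sqrt N\,\varepsilon/g$.*

*Proof.* Suppose that the run fails at $\lambda_s$. Every search space is a Krylov subspace whose generator satisfies $w[1]\ne0$. It is not invariant, because it would then contain $x_1$. By (2), all its Ritz values except the largest are below $\lambda_s$. The final $u$ is a multiple of $q(A)v$, where the zeros of $q$ are such Ritz values. Thus $|u[1]/u[s]|\ge v[1]/v[s]\ge\hat v[1]$. The stopping test gives $\sum_{i\ne s}u[i]^2\le(4\varepsilon/(3g))^2\le1/9$. Hence $\hat v[1]\le2\varepsilon/g$, and (6) applies. □

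## 4 Properties of one Jacobi-Davidson step

In this section $V=\mathcal K^j(A,w)$, $w[1]\ne0$, and $\theta$ is not an eigenvalue. Primes refer to $V'=V+\operatorname{span}\{(A-\theta)^{-1}u\}$, and we assume $\theta'<\lambda_1$. We follow the quantities
$$
\Phi_p=\frac{|u[p]|}{\rho}=\frac{|\hat r[p]|}{|\lambda_p-\theta|}.\tag{7}
$$
The first assertion below is the known relation between exact Jacobi-Davidson and the rational Krylov method [10].

**Lemma 1.** *We have $V'=\mathcal K^{j+1}(A,w')$ with $w'=(A-\theta)^{-1}w$, and $V'$ is not invariant. The number $\chi=\|r'\|/\|r\|$ equals $\hat r^{\mathrm T}\hat r'$ and lies in $(0,1]$. If $\lambda_p>\theta$, then*
$$
\Phi_p'\ge\frac1\chi\,\frac{\lambda_p-\theta_2'}{\lambda_p-\theta}\,\Phi_p\ge\frac{\Phi_p}{\chi}.\tag{8}
$$

*Proof.* The space $V$ consists of the vectors $q(A)w'$ with $\deg q\le j$ and $q(\theta)=0$. The added vector corresponds to $q(\lambda)=\omega(\lambda)/(\lambda-\theta)$, which does not vanish at $\theta$. This identifies $V'$. If $V'$ were invariant, it would contain $x_1$, contrary to $\theta'<\lambda_1$.

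Both $(\lambda-\theta)\omega(\lambda)$ and $\omega'(\lambda)$ are monic of degree $j+1$, so $r-r'\in V'$. Thus $r'$ is the orthogonal projection of $r$ onto $V'^\perp$, which proves the statements about $\chi$. Finally, $\Phi_p=|w[p]|\prod_{l\ge2}(\lambda_p-\theta_l)/\|r\|$, and therefore
$$
\Phi_p'=\frac{\Phi_p}{\chi}\prod_{l=1}^j\frac{\lambda_p-\theta_{l+1}'}{\lambda_p-\theta_l}.
$$
Each factor is at least one by Cauchy's interlacing theorem. □

By induction, the assumptions of this section hold at every step of a failing run. The next lemma says that a very small residual must be preceded by a small one, with a Ritz value just below the same eigenvalue.

**Lemma 2.** *There are $c_0,C>0$ with the following property. If $\rho'\le c_0\chi$ and $\lambda_s$ is the eigenvalue nearest to $\theta'$, then*
$$
\rho^3\le C\rho'/\chi,\qquad0<\lambda_s-\theta\le C(\rho'/\chi)^{2/3}.
$$

*Proof.* Let $H'$ be the compression of $A$ to $V'$, and let $e\in V'$ be a unit vector orthogonal to $V$. Put $b=\sum_l\rho_lu_l$ and $b'=\sum_l\rho_l'u_l'$. By (1), $Ay=H'y+(b'^{\mathrm T}y)\hat r'$ for $y\in V'$, and similarly on $V$.

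*An identity.* The vectors of $V'$ orthogonal to $b'$ form $\mathcal K^j(A,w')$, and $H'-\theta$ maps them into $V$. Hence $(H'-\theta)e$ is a multiple of $b'$. Also, $(H'-\theta)u=\rho(e^{\mathrm T}\hat r)e$. The vector $y_0=(A-\theta)^{-1}u\in V'$ satisfies $\hat r^{\mathrm T}y_0=1/\rho$, while $\hat r\perp V$. So $e^{\mathrm T}\hat r\ne0$, and $(H'-\theta)e$ is a nonzero multiple of $b'$.

No eigenvector of $H'$ is orthogonal to $b'$, so $H'-\theta$ is invertible. It follows that $u$ is a multiple of $(H'-\theta)^{-2}b'$. Since $(A-\theta)y_0=u\in V'$, we have $b'^{\mathrm T}y_0=0$ and $y_0=(H'-\theta)^{-1}u$. Thus $b'^{\mathrm T}(H'-\theta)^{-3}b'=0$. With $a=\theta'-\theta>0$ and $a_l=\theta-\theta_l'>0$ for $l\ge2$, this is
$$
\frac{\rho'^2}{a^3}=\sum_{l\ge2}\frac{\rho_l'^2}{a_l^3}.\tag{9}
$$

*A lower bound for $\|b'\|$.* At most one eigenvalue on $X$ is at distance less than $g/2$ from a real number $\mu$. Hence any orthonormal $y,\tilde y\in X$ satisfy
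$$
\|(A-\mu)y\|^2+\|(A-\mu)\tilde y\|^2\ge g^2/4.\tag{10}
$$
We have $(A-\theta)V'=V\oplus\operatorname{span}\{\hat r\}$. Consequently,
$$
b'^{\mathrm T}y=\hat r'^{\mathrm T}(A-\theta)y=\chi\,\hat r^{\mathrm T}(A-\theta)y\qquad(y\in V').
$$
Taking $y\in V$ gives $\rho\le\|b\|\le\|b'\|/\chi$. Taking $y=e$ bounds the component of $(A-\theta)e$ along $\hat r$ by $\|b'\|/\chi$. Its component in $V$ is $(\hat r^{\mathrm T}e)b$. Now (10), applied to $u$ and $e$, yields $3\|b'\|^2/\chi^2\ge g^2/4$.

*The estimates.* Put $\xi=(\rho'/\chi)^{2/3}$, which is small if $c_0$ is small. We have shown that $\sum_{l\ge2}\rho_l'^2\ge c\chi^2$, so (9) gives $a\le C\xi$. Hence $|\lambda_s-\theta|\le\rho'+a\le C\xi$. We claim that
$$
a/a_2\le C\xi.\tag{11}
$$
This is clear if $a_2\ge g/8$. Otherwise $a+a_2\le g/4$, and (10) for $u_1',u_2'$ with $\mu=\theta'$ gives $\rho_2'\ge c$. Then (9) gives $(a/a_2)^3\le\rho'^2/\rho_2'^2\le C\xi^3$.

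Write $u=\sum_lc_lu_l'$. Its Rayleigh quotient is $\theta$, so $ac_1^2\ge a_2(1-c_1^2)$. By (11),
$$
\rho\le\|(A-\theta')u\|\le\rho'+D(1-c_1^2)^{1/2}\le C\xi^{1/2}.
$$

*The sign.* Suppose that $\theta>\lambda_s$. Then $\theta'-\lambda_s>a$, and (2) gives $0<\lambda_s-\theta_l'<a_l$ for $l\ge2$. By (1),
$$
|u_l'[s]|=|u'[s]|\,\frac{\rho_l'}{\rho'}\,\frac{\theta'-\lambda_s}{\lambda_s-\theta_l'}\ge|u'[s]|\,\frac{\rho_l'a}{\rho'a_l}.
$$
Since $\rho'$ is small, $u'[s]^2\ge1/2$. Summing the squares and using $a_l\ge a_2$ and (9), we obtain $1\ge a_2/(2a)$. This contradicts (11) for small $c_0$. □

## 5 A necessary condition for failure

Fix $p<s$, and define
$$
\|r\|_+^2=\sum_{i<s}r[i]^2,\qquad Y^2=\frac1{r[p]^2}\sum_{i\ge s}\frac{r[i]^2}{\lambda_p-\lambda_i}.
$$
We first show that $Y$ decreases at least at the Chebyshev rate while $\theta$ stays just below $\lambda_s$.

**Lemma 3.** *Let $1<\kappa<\kappa_1(p,s)$. There is $\delta\in(0,1/2]$ with the following property. Suppose that $\theta\in(\lambda_s-\delta,\lambda_s)$ throughout a cycle, including its end, and that $r[p]\ne0$ and $\|\hat r\|_+\le\delta$ at its start. Then the cycle multiplies $Y$ by at most $1/\kappa$.*

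*Proof.* Here primes refer to the end of the cycle. Let $\mu_1,\dots,\mu_d$ be the values of $\theta$ used in its steps, and let $\pi(\lambda)=\prod_h(\lambda-\mu_h)$. The cycle takes $\mathcal K^k(A,w)$ to $V'=\mathcal K^m(A,w')$, where $w'=\pi(A)^{-1}w$.

Choose $\tilde\kappa\in(\kappa,\kappa_1(p,s))$ and a polynomial $q$ of degree at most $d$ with $q(\tau_p)=1$ and $|q(\tau_i)|\le1/\tilde\kappa$ for $i>s$. The polynomial
$$
Q(\lambda)=(\lambda-\lambda_s)^{d+1}\,q\Big(\frac1{\lambda_s-\lambda}\Big)\prod_{l=2}^k(\lambda-\theta_l)
$$
has degree at most $m$. The vector $y=Q(A)w'$ satisfies
$$
y[s]=0,\qquad y[i]=(1+O(\delta))\,q(\tau_i)\,r[i]\quad(i\ne s).
$$
The polynomial $Q/y[p]-\omega'/r'[p]$ vanishes at $\lambda_p$. Write it as $(\lambda_p-\lambda)F(\lambda)$. Then $f=F(A)w'$ belongs to $V'$, so $r'^{\mathrm T}f=0$. Dividing by $r'[p]$, we obtain
$$
Y'^2=\sum_{i>s}\frac{r'[i]\,y[i]}{r'[p]\,y[p]\,(\lambda_p-\lambda_i)}+\sum_{i<s}\frac{r'[i]f[i]}{r'[p]}.
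$$
By the Cauchy-Schwarz inequality, the first sum is at most $(1+C\delta)YY'/\tilde\kappa$.

For $i<s$, all zeros of $\omega$, $\omega'$ and $\pi$ are at distance between $g$ and $D$ from $\lambda_i$. Thus $|r[i]|$, $|r'[i]|$ and $|w'[i]|$ agree up to constant factors, and the coefficients of $F$ are $O(1/|r[p]|)$. The second sum is therefore at most $C\|r\|_+^2/r[p]^2\le C\delta^2Y^2$. Hence $Y'\le(1/\tilde\kappa+C\delta)Y$, which suffices for small $\delta$. □

**Proposition 2.** *Fix $p<s$, $B>0$ and $0<\alpha<\alpha_1(p,s)$. For all sufficiently small $\varepsilon$, if $\hat v[1]\ge L^{-B}$ and Algorithm 1 fails at $\lambda_s$, then $\hat v[p]\le L^{-\alpha}$.*

*Proof.* A superscript $(j)$ denotes the value after $j$ steps. Let the run stop after $J$ steps. Throughout the run, $\lambda_i-\theta\ge g/2$ for $i<s$. Since $r^{(0)}=\omega(A)v$, relations (7) and (8) give
$$
\rho^{(0)}\ge c\,\hat v[1],\qquad c\,\hat v[i]\le\Phi_i^{(0)}\le\dots\le\Phi_i^{(J)}\le2/g\quad(i<s).\tag{12}
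$$
By (8) for the index $1$, every step has $\chi\ge cL^{-B}$.

*The run stays near $\lambda_s$ for many steps.* For a suitable $M=CL^B$, Lemma 2 applies whenever $\rho^{(j+1)}\le1/M$, and gives $(\rho^{(j)})^3\le M\rho^{(j+1)}$. Put $K=\lfloor\log_3(L/(\log L)^2)\rfloor$. Backward induction gives
$$
\rho^{(J-h)}\le M^{1/2}\varepsilon^{3^{-h}}\le M^{1/2}e^{-(\log L)^2}\qquad(0\le h\le\min(K,J)).
$$
The last bound decays faster than every power of $1/L$, so Lemma 2 is applicable at each stage. Since $\rho^{(0)}\ge cL^{-B}$, we must have $J>K$. The second inequality of Lemma 2 shows inductively that
$$
\lambda_s-o(1)<\theta^{(j)}<\lambda_s\qquad(J-K\le j<J).
$$

*Lemma 3 applies to nearly all these steps.* In a step $j\to j+1$ with $J-K\le j\le J-2$, property (2) gives $s<n$ and $\theta_2'<\lambda_{s+1}$. By (8), each $\Phi_i$ with $i<s$ grows by a factor of at least $1+g/(2D)$. From (7) and (12),
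$$
\|\hat r^{(j)}\|_+\le C\,(1+g/(2D))^{-(J-1-j)}\qquad(J-K\le j<J).
$$
Choose $\kappa$ with $3^{d\alpha}<\kappa<\kappa_1(p,s)$. The hypotheses of Lemma 3 then hold in at least $K/d-C$ consecutive cycles.

At the end of the last of these cycles we may assume $\|\hat r\|_+\le1/2$, so $Y\ge c$ there. At the start of the first, therefore, $Y\ge c\,\kappa^{K/d}$. Since $Y\le C/\Phi_p$, (12) yields
$$
\hat v[p]\le C\kappa^{-K/d}=L^{-\log\kappa/(d\log3)+o(1)}\le L^{-\alpha}.\qquad\square
$$

## 6 A sufficient condition for failure

Fix $s$ with $2\le s\le n-m$, and put
$$
E=\{s,\dots,s+k-1\},\qquad S=\{s+k,\dots,n\},\qquad T=\operatorname{diag}(\tau_i)_{i\in S}.
$$
We construct runs in which the retained Ritz vectors approximate $x_i$, $i\in E$. In these runs the part $r_S$ of $r$ with indices in $S$ evolves, up to small errors, like the residual of GMRES($d$) for the positive definite matrix $T$.

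For a unit vector $z\in\mathbb R^S$, let
$$
\sigma(z)=\min\{\|q(T)z\|:\ \deg q\le d,\ q(0)=1\}.
$$
This is positive exactly when $z$ has at least $d+1$ nonzero entries. In that case the minimizer $q_z$ is unique, and $q_z$, $\sigma(z)$ and $G(z)=q_z(T)z/\sigma(z)$ depend smoothly on $z$. The function $\sigma$ is upper semicontinuous, so it has a maximum $\sigma_*>0$, and $Z=\{z:\sigma(z)\ge\sigma_*/2\}$ is compact. On $Z$, the matrices
$$
(z^{\mathrm T}T^{h+h'+1}z)_{h,h'=0}^d\qquad\text{and}\qquad(z^{\mathrm T}T^{h+h'}z)_{h,h'=1}^d\tag{13}
$$
are uniformly positive definite.

Part (a) of the next lemma is known [5, 15]. Part (b) uses the minimax equality for normal matrices [6, 7], which states here that
$$
\sigma_*=\min\{\max_{i\in S}|q(\tau_i)|:\ \deg q\le d,\ q(0)=1\}.
$$

**Lemma 4.** *(a) For $z\in Z$ we have $\sigma(G(z))\ge\sigma(z)$.*

*(b) If $p<s$ and $\kappa>\kappa_k(p,s)$, there is $\zeta>0$ such that $\sigma(z)\ge\sigma_*-\zeta$ implies $|q_z(\tau_p)|/\sigma(z)\le\kappa-\zeta$.*

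*Proof.* (a) The vector $y=q_z(T)z$ is orthogonal to $Tz,\dots,T^dz$. Hence $\sigma(z)^2=y^{\mathrm T}q_{G(z)}(T)z\le\|q_{G(z)}(T)y\|=\sigma(G(z))\sigma(z)$.

(b) Let $q_*$ attain the minimum in the minimax equality. If $\sigma(z)=\sigma_*$, then $\|q_*(T)z\|\le\sigma(z)$, so $q_z=q_*$. By (4), $|q_*(\tau_p)|/\sigma_*\le\kappa_k(p,s)$. Continuity and compactness give the claim. □

Call a $k$-dimensional search space *$\delta$-regular* if $r_S\ne0$ and
$$
0<\lambda_{s+l-1}-\theta_l<\delta\quad(1\le l\le k),\qquad\|\hat r\|_+\le\delta,\qquad z:=r_S/\|r_S\|\in Z.\tag{14}
$$

**Lemma 5.** *Let $\delta$ be sufficiently small, and run a cycle without the stopping test from a $\delta$-regular space. Then no breakdown occurs and $\theta$ stays below $\lambda_s$. Initially $\Phi_s\ge c\delta^{-1/2}$, and each step replaces $\Phi_s$ by at least $(g^2/2)\Phi_s^3$. At the end of the cycle, the first condition in (14) still holds, and the new vector $r'$ satisfies*
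$$
r'[i]=(q_z(\tau_i)+O(\delta))\,r[i]\qquad(i\notin E).\tag{15}
$$

*Proof.* Apply (3) with $i=s+l-1$. Its left side equals $\hat r[i]^2/(\lambda_i-\theta_l)$ and its right side is bounded, so $\hat r[i]^2=O(\delta)$ for $i\in E$. Thus $\hat r=z+O(\sqrt\delta)$, where $z$ is extended by zeros. The right side of (3) is then at least $c$, so $u_l[i]^2/\rho_l^2\ge c/\delta$. This gives
$$
u_l=\pm x_{s+l-1}+O(\sqrt\delta),\qquad\Phi_s\ge c\delta^{-1/2}.
$$

We proceed by induction over the steps. Suppose that the successive largest Ritz values $\mu_1=\theta_1,\mu_2,\dots,\mu_j$, with $j\le d$, lie in $[\theta_1,\lambda_s)$. By (8), the current residual norm is at most $1/\Phi_s=O(\sqrt\delta)$. The current Ritz vector therefore has $u[s]^2\ge1/2$, and
$$
u^{\mathrm T}(A-\mu_j)^{-1}u\ge\frac1{2\delta}-\frac2g>0.
$$
So step $j$ does not break down. As in Lemma 1, the resulting space is spanned by the initial vectors $u_2,\dots,u_k$ together with
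$$
y_h=(A-\theta_1)^{-1}(A-\mu_1)^{-1}\cdots(A-\mu_h)^{-1}\hat r\qquad(0\le h\le j).
$$
Apart from coordinate $s$, we have $y_h=(-T)^{h+1}z+O(\sqrt\delta)$. The quadratic form $y^{\mathrm T}(\lambda_s-A)y$ does not involve that coordinate. Its matrix in this basis is therefore within $O(\sqrt\delta)$ of a block diagonal matrix with the blocks
$$
\operatorname{diag}(\lambda_s-\lambda_{s+l-1})_{l=2}^k,\qquad\big((-1)^{h+h'}z^{\mathrm T}T^{h+h'+1}z\big)_{h,h'=0}^j.
$$
By (13) the form is positive definite. Hence the new largest Ritz value is below $\lambda_s$, which completes the induction.

At every step, (3) gives $\lambda_s-\theta\le2/(g\Phi_s^2)$, and (2) places the new second Ritz value below $\lambda_{s+1}$. The cubic growth of $\Phi_s$ follows from (8).

Now let primes refer to the end of the cycle. Interlacing and (2) give $\theta_l\le\theta_l'<\lambda_{s+l-1}$ for $l\le k$. Define
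$$
\tilde q(\tau)=\prod_{l=k+1}^m\big(1-(\lambda_s-\theta_l')\tau\big).
$$
This polynomial has bounded coefficients, and $\tilde q(0)=1$. From $r'=\omega'(A)w'$ and $w'=\prod_h(A-\mu_h)^{-1}w$ we get
$$
r'[i]=(1+O(\delta))\,\tilde q(\tau_i)\,r[i]\qquad(i\notin E).
$$
For $1\le h\le d$, the vector $(A-\lambda_s)^{d-h}\prod_{i\in E}(A-\lambda_i)\,w'$ belongs to $V'$, so it is orthogonal to $r'$. Its coordinates vanish on $E$ and equal $(1+O(\delta))(-\tau_i)^hr[i]$ elsewhere. Hence
$$
z^{\mathrm T}T^h\tilde q(T)z=O(\delta)\qquad(1\le h\le d).
$$
These are the normal equations for $q_z$, perturbed by $O(\delta)$. By (13), $\tilde q=q_z+O(\delta)$, and (15) follows. □

**Proposition 3.** *Fix $2\le s\le n-m$ and finite numbers $\alpha(p)>\alpha_k(p,s)$ for $p<s$. Put $\delta=(\log L)^{-2}$. There are constants $a_i\ge0$, $i\in S$, such that for all sufficiently small $\varepsilon$, Algorithm 1 fails whenever a positive multiple of $v$ satisfies*
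$$
\begin{aligned}
0<v[p]&\le L^{-\alpha(p)}&&(p<s),\\
1\le v[i]&\le2&&(i\in E),\\
a_i\delta+\delta^2\le v[i]&\le a_i\delta+2\delta^2&&(i\in S).
\end{aligned}\tag{16}
$$

*Proof.* Choose $z_*$ with $\sigma(z_*)=\sigma_*$, and put $a_i=|z_*[i]|/\prod_{i'\in E}|\lambda_i-\lambda_{i'}|$. The algorithm does not depend on the scale of $v$, so we assume (16).

*The initial space.* Lagrange interpolation at $\lambda_i$, $i\in E$, gives a basis of $\mathcal K^k(A,v)$ of the form $x_i+O(\delta)$, with the errors supported outside $E$. Hence $\theta_l=\lambda_{s+l-1}+O(\delta^2)$. The coordinates of $r=\omega(A)v$ are $O(L^{-\alpha(p)})$ for $p<s$, $O(\delta^2)$ on $E$, and $\pm\delta z_*[i]+O(\delta^2)$ on $S$. Since $\sigma$ does not depend on the signs of the entries,
$$
\sigma(z)\ge\sigma_*-C\delta,\qquad|r[p]|/\|r_S\|\le CL^{-\alpha(p)}/\delta.
$$
The right side of (3) with $l=1$ and $i=s$ is positive, so $\theta_1<\lambda_s$. By (2), $\theta_l<\lambda_{s+l-1}$ for all $l$. Thus the initial space is $\delta$-regular.

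*The cycles.* Put $\ell_*=\lceil d^{-1}\log_3(2L)\rceil$, and choose $\kappa(p)$ with $\kappa_k(p,s)<\kappa(p)<3^{d\alpha(p)}$. Ignore the stopping test for the moment. We claim that after $\ell\le\ell_*$ cycles the restarted space is $\delta$-regular and
$$
\sigma(z)\ge\sigma_*-C(\ell+1)\delta,\qquad\frac{|r[p]|}{\|r_S\|}\le\frac C\delta\,\kappa(p)^\ell L^{-\alpha(p)}\quad(p<s).\tag{17}
$$
We have $\ell_*\delta\to0$, and the last bound in (17) is $O(L^{-c})=o(\delta)$ for $\ell\le\ell_*$. So (17) implies the last two conditions in (14), while Lemma 5 preserves the first.

By (15), a cycle replaces $z$ by $G(z)+O(\delta)$. Lemma 4(a) and the smoothness of $\sigma$ near $Z$ show that $\sigma(z)$ drops by at most $C\delta$. The cycle multiplies $|r[p]|/\|r_S\|$ by $|q_z(\tau_p)|/\sigma(z)+O(\delta)$, which is at most $\kappa(p)$ by Lemma 4(b). This proves the claim by induction.

*Termination.* By Lemma 5, the number $\Psi=g\Phi_s/\sqrt2$ initially satisfies $\log\Psi\ge1$, and each step at least triples $\log\Psi$. After $d\ell_*$ steps, $\log\Psi\ge2L$, and hence $\rho\le1/\Phi_s\le g\varepsilon^2<\varepsilon$. The algorithm therefore stops by then, without breakdown, and returns a value below $\lambda_s$. □

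## 7 Failure probability of the restarted Jacobi-Davidson method

We now combine Propositions 2 and 3. The exponents are those defined in (4) and (5).

**Theorem 2.** *Let $A$ be a fixed real symmetric matrix with at least $m+2$ distinct eigenvalues. For Algorithm 1 with a Gaussian starting vector,*
$$
\gamma_1\le\liminf_{\varepsilon\to0}\frac{\log(1/P(\varepsilon))}{\log\log(1/\varepsilon)}\le\limsup_{\varepsilon\to0}\frac{\log(1/P(\varepsilon))}{\log\log(1/\varepsilon)}\le\gamma_k.
$$
*In particular, if $k=1$, then $P(\varepsilon)=(\log(1/\varepsilon))^{-\gamma_1+o(1)}$.*

*Proof.* In this proof the constants may depend on $A$.

Choose $B>0$ and numbers $0<\alpha(p,s)<\alpha_1(p,s)$. For each $s$, the projection of $\hat v$ onto the first $s-1$ eigenspaces has a density that is bounded near the origin. Proposition 2 and (6) therefore give
$$
P(\varepsilon)\le CL^{-B}+C\sum_{s=2}^n\prod_{p<s}L^{-\nu_p\alpha(p,s)}
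$$
for small $\varepsilon$. Letting $B\to\infty$ and $\alpha(p,s)\uparrow\alpha_1(p,s)$ proves the first inequality.

For the last inequality, let $s$ attain the minimum that defines $\gamma_k$. Then $s\le n-m$. The numbers $v[i]$ are independent chi variables with $\nu_i$ degrees of freedom. Hence (16) holds with probability at least $c\,\delta^C\prod_{p<s}L^{-\nu_p\alpha(p)}$, where $\delta^C=L^{-o(1)}$. Apply Proposition 3 and let $\alpha(p)\downarrow\alpha_k(p,s)$. □

For $k=d=1$, problem (4) has the solution
$$
\kappa_1(p,s)=\frac{\tau_{s+1}+\tau_n-2\tau_p}{\tau_{s+1}-\tau_n}\qquad(s\le n-2).\tag{18}
$$
For $n\ge4$ simple and equally spaced eigenvalues, the minimum in (5) is attained at $s=2$, and
$$
\gamma_1=\log_3\frac{3n-5}{n-3}\longrightarrow1\qquad(n\to\infty).
$$
Formula (18) also shows that $\gamma_1$ decreases when $\lambda_1$ is moved away from the other eigenvalues. For this method, a better separated largest eigenvalue makes $P(\varepsilon)$ decay more slowly.

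Next we let the dimension grow.

**Theorem 3.** *Fix $\lambda_1>\dots>\lambda_n$ with $n\ge m+2$. Apply Algorithm 1, with a Gaussian starting vector and $\varepsilon=\exp(-N^\beta)$, to symmetric $N\times N$ matrices with exactly these distinct eigenvalues.*

*(a) If $0<\beta<\beta_k$, there are such matrices, with $\lambda_1$ simple, for which the failure probability tends to $1$ as $N\to\infty$.*

*(b) If $\beta>\beta_1$, the failure probability tends to $0$ uniformly over all such matrices.*

*In particular, if $k=1$, the critical exponent is $\beta_1$.*

*Proof.* Here $L=N^\beta$.

(a) Choose $s$ and $\alpha$ with $\max_{p<s}\alpha_k(p,s)<\alpha<1/(2\beta)$, and use Proposition 3 with $\alpha(p)=\alpha$. For $i\ge s$, let $c_i$ be the midpoint of the interval for $v[i]$ in (16). Put $R^2=N/\sum_{i\ge s}c_i^2$, so that $R$ is of order $\sqrt N$. Choose multiplicities with sum $N$ such that
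$$
\nu_p=1\quad(p<s),\qquad\nu_i=R^2c_i^2+O(1)\quad(i\ge s).
$$
The variables $v[i]-\sqrt{\nu_i}$ have uniformly bounded second moments. Moreover, $R\delta^2\to\infty$ and $RL^{-\alpha}\to\infty$. By Chebyshev's inequality, $v/R$ satisfies (16) with probability tending to one.

(b) There is $\alpha>1/(2\beta)$ such that for every $s\ge2$ some $p<s$ has $\alpha<\alpha_1(p,s)$. Apply Proposition 2 to these pairs with $B=1/\beta$. By (6), the failure probability is at most $N^{-1/2}+nN^{1/2-\alpha\beta}$ for large $N$. □

Since $P$ is nondecreasing, the matrices in (a) cause failure with probability tending to one at every larger tolerance as well. At $\varepsilon=1/N$, Proposition 1 shows that restarted Lanczos fails on the same matrices with probability $O(N^{-1/2})$.

Finally, we state the limits of these results. For $k>1$ the two bounds in each theorem need not coincide, and we have not determined the exact exponents. The matrices in Theorem 3(a) have unwanted eigenvalues of high multiplicity. Inexact solves, rounding errors, initial spaces that are not Krylov subspaces, and variants that replace $\theta$ in line 5 by a fixed target are not covered.
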